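# A Dimension-Three Threshold for the Disturbance Gain of Auxiliary-Point Consensus under Agent-Based and Denial-of-Service Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much persistent disturbance resilient consensus in $\mathbb R^d$ can absorb under Byzantine and denial-of-service (DoS) attacks. Chen, Wen and Li keep the benign agents within distance $\delta$ of their initial convex hull by assuming summable disturbances. We assume only a peak bound $\varepsilon$, with initial states in a known cube of half-width $K\delta$. We ask for the smallest gain $\delta/\varepsilon$ that can be guaranteed for all time on all $((d+1)F+1)$-robust digraphs. The protocols considered are *tracking* protocols, in which an agent whose received values are frozen comes arbitrarily close to a point determined by those values. This covers every choice of "auxiliary point" computed from the received values. Up to factors depending on $d$, the optimal gain in this class is constant for $d=1$, lies between $(\log K)^{1/4}$ and $\log K$ for $d=2$, and lies between $K^{1/20}/\log K$ and $K^{d-1}$ for every $d\ge3$. The upper bounds are attained by a randomized algorithm that also reaches agreement, up to the current disturbance, almost surely.

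## I. Introduction

Resilient consensus requires the benign agents of a multi-agent system (MAS) to agree while staying in the convex hull of their initial states. For scalar states, trimming extreme values achieves this on robust digraphs [2]. For vector states, trimming is replaced by intersections of convex hulls [3], [4]. The "auxiliary point" method of [5] uses only a few such intersections, each involving $(d+1)F+1$ neighbors.

Chen, Wen and Li [1] combine this method with a policy of holding the last received value on every link blocked by DoS. Their agents are also subject to a disturbance, called the residual. They guarantee $\delta$-validity, meaning that benign states stay within distance $\delta$ of the initial hull, with $\delta$ equal to the sum over time of the largest residual norm. The guarantee is void for persistent residuals, however small.

Two other lines of work address imprecision. For scalar states, integer-valued randomized protocols reach exact agreement [6]. For vector states, Lee and Abbas [7] observe that safe-point methods drift under imprecise observations. Their rule stays safe by halting when no point can be certified, and in general it achieves only clustering.

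A related question arises in digital geometry. Grid paths that behave like line segments must deviate logarithmically from straight segments in the plane, and this deviation is achievable [8]–[10]. In higher dimensions, a lower bound of order $(\log n)^{1/(d-1)}$ is known on grids of side $n$ [11]. These lower bounds assume axioms that a control law need not satisfy.

This leaves open whether a better auxiliary point, perhaps a carefully quantized one, could replace the sum in [1] by a constant multiple of the peak residual. We show that this is possible on all the robust digraphs in question only when $d=1$. The main contributions are as follows.

- For tracking protocols, we prove that the gain is at least of order $(\log K)^{1/4}$ when $d=2$, and $K^{\lfloor d/3\rfloor/(4d)}/\log K$ when $d\ge3$. The bounds are worst cases over $((d+1)F+1)$-robust digraphs of any size. The attack uses $F$ Byzantine agents, one finite period of DoS, and finitely many nonzero residuals.
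- We construct a randomized tracking protocol with gain $O(K^{d-1})$ for every $d$, and $O(\log K)$ for $d=2$, uniformly in time and network size. On $(2^dF+1)$-robust digraphs, the same construction has gain $5\sqrt d$.

Section II collects preliminaries and Section III formulates the problem. Section IV proves the lower bounds, and Section V presents the algorithm. Section VI gives two examples and Section VII concludes.

## II. Preliminaries

Throughout, $c$ and $C$ denote positive constants depending only on $d$. Inequalities between vectors are coordinatewise, and $\mathbb B_\delta$ is the closed ball of radius $\delta$.

### A. Graph theory

**Definition 1** [2]. A digraph is *$r$-robust* if, of any two disjoint nonempty sets of agents, at least one contains an agent with $r$ or more in-neighbors outside that set.

A complete digraph on at least $2r-1$ agents is $r$-robust. Adding an agent with at least $r$ in-neighbors preserves $r$-robustness [2].

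### B. Convexity spaces

A *convexity* on a set $Z$ is a family of subsets, here called *closed*, that contains $Z$ and is stable under intersection. The smallest closed set containing $S$ is denoted $\operatorname{cl}(S)$. The *Helly number* is at most $h$ if a finite family of closed sets has a common point whenever every $h$ or fewer of its members do.

Convex subsets of $\mathbb R^d$ have Helly number $d+1$. Their traces on $\mathbb Z^d$ have Helly number $2^d$ [12]. The next lemma is Radon's classical argument for Helly's theorem.

**Lemma 1.** Suppose that for any $z_0,\dots,z_h\in Z$, some point lies in every closed set containing all but at most one of the $z_i$. Then the Helly number is at most $h$.

*Proof.* Use induction on the size of the family. Given more than $h$ sets, choose $z_i$ in all sets except possibly the $i$-th, for $i=0,\dots,h$. The point supplied by the hypothesis lies in every set. ∎

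### C. Digital segments

**Lemma 2** [10, Theorems 2 and 3]. There are monotone grid paths $S(p,q)=S(q,p)$ joining all pairs $p,q\in\mathbb Z^2$ with two properties:

1. The part of $S(p,q)$ between any two of its vertices $p',q'$ is $S(p',q')$.
2. The Hausdorff distance from $S(p,q)$ to the segment $pq$ is $O(\log(2+\|p-q\|))$.

We also use the topological Radon theorem [13]: under any continuous map from the boundary of a tetrahedron to $\mathbb R^2$, the images of two disjoint faces intersect.

## III. Problem Formulation

As in [1], each benign agent $i\in\mathcal B$ evolves by
$$x_i(t_{k+1})=x_i(t_k)+u_i(t_k)+\varepsilon_i(t_k)\in\mathbb R^d$$
and transmits only its state. The benign initial states lie in a known cube $\Omega=[-D,D]^d$, and $\Xi(t_0)$ is their convex hull. Summability of the residuals is replaced by the following.

**Assumption 1.** $\|\varepsilon_i(t_k)\|\le\varepsilon$ for all $i,k$. The residual may be chosen with knowledge of $u_i(t_k)$.

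### A. Agent-based attacks

Let $F\ge1$. Adversarial agents may send arbitrary and different values to different neighbors. An attack is *$F$-total* if there are at most $F$ of them. It is *$F$-local* if each benign agent has at most $F$ of them as in-neighbors. The attacker knows the past but not future random choices.

### B. DoS attacks

Each agent has one numbered register per in-neighbor, holding the last value received from it. No link is blocked at $t_0$.

**Assumption 2.** For some integer $B$, unknown to the agents, every link is unblocked at least once in any $B$ consecutive sampling instants.

### C. Resilient consensus problem

The objectives are the following, each required almost surely.

1. *$\delta$-Validity:* $x_i(t_k)\in\Xi(t_0)+\mathbb B_\delta$ for all $i\in\mathcal B$ and all $k$.
2. *Agreement:* there is a point $z^*$ such that $x_i(t_{k+1})=z^*+\varepsilon_i(t_k)$ for all $i\in\mathcal B$ and all large $k$.

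Agreement implies consensus whenever the residuals tend to zero. We write $K=D/\delta$, assume $K\ge2$, and call $\delta/\varepsilon$ the *gain*.

A protocol may use memory, randomness, time, identities, the digraph, and the values $D,\delta,\varepsilon$.

**Definition 2.** A protocol is *$n$-tracking* if there is a map $A:(\mathbb R^d)^n\to\mathbb R^d$ with the following property. Take any benign agent with $n$ in-neighbors, in any network and after any history. If its incoming links stay blocked with the registers holding $X$, and no further residual acts on it, then $A(X)$ is almost surely a limit point of its state.

**Remark 1.** Every law $u_i=(1-\alpha_i)(A(X)-x_i)$ is tracking, provided the possibly time-varying weights $\alpha_i\ge0$ stay bounded away from $1$. This includes Algorithm 1 of [1] for any fixed way of selecting its auxiliary point. The map $A$ need not be continuous, symmetric or translation-equivariant, and its value need not lie in the safe kernel. Rules that may stay wherever they are, such as that of [7], are not covered.

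## IV. Lower Bounds on the Gain

Fix $n$ with $(d+1)F+1\le n\le(d+2)F$. Consider an $n$-tracking protocol that is $\delta$-valid on all $((d+1)F+1)$-robust digraphs under $F$-total attacks and Assumptions 1–2.

### A. Attack design

Let $Z=(\varepsilon/\sqrt d)\mathbb Z^d$, so that every point of $\mathbb R^d$ is within $\varepsilon/2$ of $Z$. Split the $n$ registers into $d+2$ groups of size at most $F$. For $z_1,\dots,z_{d+2}\in Z$, fill group $j$ with $z_j$ and let $\hat A(z_1,\dots,z_{d+2})$ be a fixed lattice point nearest to the resulting value of $A$.

Call a subset of $Z$ *closed* if it contains $\hat A(z_1,\dots,z_{d+2})$ whenever it contains all but at most one of the arguments. By Lemma 1, this convexity has Helly number at most $d+1$.

**Lemma 3.** We have $\delta\ge\varepsilon$, and $\operatorname{cl}(S)\subseteq\operatorname{Conv}(S)+\mathbb B_\delta$ for every $S\subseteq Z\cap\Omega$.

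*Proof.* If all initial states coincide, one of two opposite residuals of norm $\varepsilon$ moves an agent at least $\varepsilon$ from that state. Hence $\delta\ge\varepsilon$.

Let $z\in\operatorname{cl}(S)$. There is a finite list of distinct lattice points ending with $z$, each of which is in $S$ or is a value of $\hat A$ with all but at most one argument earlier in the list. Assign $n$ benign agents to each listed point.

Start with a complete digraph containing $F$ adversarial agents and the agents assigned to points of $S$. Pad it with benign agents until it is $((d+1)F+1)$-robust. Add the remaining agents in list order, each with $n$ distinct in-neighbors. Each register group is connected to agents assigned to the corresponding argument, and the exceptional group, if any, is connected to adversarial agents. Robustness is preserved.

Agents assigned to a point of $S$ start there. All other benign agents start at some point of $S$. At $t_0$ the adversarial agents send the required exceptional arguments. The links leaving the initial complete digraph are then blocked.

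Treat the added agents in order. When an agent's turn comes, its incoming links are blocked and its registers hold the required tuple $X$. By Definition 2, $x_i+u_i$ eventually comes within $\varepsilon/2$ of $A(X)$. One admissible residual then puts the agent exactly at its assigned point. Let it transmit this point, and then block its outgoing links.

Almost surely, some agent reaches $z$ in finite time. It therefore does so before some deterministic time with positive probability. Ending the attack at that time satisfies Assumption 2, so validity gives $z\in\operatorname{Conv}(S)+\mathbb B_\delta$. ∎

**Remark 2.** The attack also satisfies the summability and DoS duration assumptions of [1], with sufficiently large constants. If the inclusion in Lemma 3 fails, stopping the list at its first violating point gives a network with $O(n(D/\varepsilon)^d)$ agents.

### B. Performance analysis

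For a half-space $P$, put $[P]=\operatorname{cl}(P\cap Z\cap\Omega)$. Lemma 3 gives
$$P\cap Z\cap\Omega\ \subseteq\ [P]\ \subseteq\ P+\mathbb B_\delta. \tag{1}$$

Below, "bounded" means bounded by a constant depending only on $d$. Rescale so that $D$ is a constant large enough for $\Omega$ to contain all the bounded points that occur. Then $\delta=D/K$. Since $\delta\ge\varepsilon$ settles the case of bounded $K$, we assume that $\delta$ is small. Put
$$Q=(\delta/\varepsilon)^d.$$

Each $[P]$ is determined by which of the finitely many points of $Z\cap\Omega$ lie in $P$. With lexicographic tie-breaking, all objects below are therefore measurable.

We begin with the plane, where a small loss is incurred at each of $\log K$ scales.

**Lemma 4.** If $d=2$, then $Q^2\ge c\log K$.

*Proof.* Write points as $(x,v)$. Choose $o,\sigma$ independently and uniformly in $[0,1]$, and let
$$W=[v\le o+\sigma x+\delta]\cap[v\ge o+\sigma x-\delta].$$
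By (1), $|v-\sigma x-o|\le3\delta$ on $W$.

Say that a point is *at $s$* if $|x-s|\le2\delta$. Let $u_s^\pm$ be lattice points nearest to $(s,\pm4)$. Suppose $z,z'\in W$ are at $s_1,s_2\in[0,1]$, and $s_1+2\delta\le s\le s_2-2\delta$. Each of the two sets defining $W$ contains three of $z,z',u_s^+,u_s^-$. So do $[x\le s+\delta]$ and $[x\ge s-\delta]$. Hence $\hat A(z,z',u_s^+,u_s^-)$ belongs to $W$ and is at $s$.

Consider the middle-thirds Cantor intervals down to the largest level $J$ with $3^{-J}\ge16\delta$. Assign to $0$ and $1$ the lattice points nearest to $(0,o)$ and $(1,o+\sigma)$, which lie in $W$. Recursively, use the operation above on the two points assigned to the ends of an interval to assign points to its trisection points.

Let $S_I$ be the set of points assigned within an interval $I$. It is determined by the pair assigned to the ends of $I$. Put
$$h_I=\max_{(x,v)\in S_I}(v-\sigma x).$$
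If $I',I''$ are the left and right children of $I$, then
$$h_I=\tfrac12(h_{I'}+h_{I''})+\tfrac12|h_{I'}-h_{I''}|. \tag{2}$$

Fix the end pair of $I$. The sets $S_{I'}$ and $S_{I''}$ are horizontally at least $|I|/4$ apart, so $h_{I'}-h_{I''}$ increases with $\sigma$ at rate at least $|I|/4$. Thus $|h_{I'}-h_{I''}|\le\gamma$ only for $\sigma$ in an interval of length $8\gamma/|I|$. For each $\sigma$, the fixed pair can occur only for $o$ in an interval of length $6\delta$.

There are at most $CQ/\delta$ choices for the first point of the pair, and then $CQ|I|/\delta$ choices for the second. Summing over pairs gives
$$\Pr\{|h_{I'}-h_{I''}|\le\gamma\}\le CQ^2\gamma/\delta.$$
Choose $\gamma=c\delta/Q^2$ so that this is at most $1/2$. By (2), the average of $\mathbb E(h_I-o)$ over one level exceeds its average over the next by at least $\gamma/4$. All these averages lie in $[-3\delta,3\delta]$. Hence $J\gamma\le24\delta$, which proves the claim. ∎

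Now let $d\ge3$. We examine when a moving corner first meets a half-space. Lemma 5 shows that one lattice point decides this for all the half-spaces considered, which forces many coincidences. Lemma 6 shows that the contact positions form almost flat surfaces, which makes coincidences rare.

Put
$$m=\lfloor d/3\rfloor,\qquad q=2m,\qquad w=\sqrt\delta,$$
and write points as $(x,v)\in\mathbb R^q\times\mathbb R^{d-q}$. Let $\mathcal A$ be the set of affine functions on $\mathbb R^q$ with gradient in $[1,2]^q$ and constant term in $[-1,1]$. Give it the uniform distribution.

The vectors $\nu_j=\mathbf 1+e_j$ form a basis of $\mathbb R^{d-q}$, and $d-q\ge m$. For $a\in\mathcal A^m$, define an affine map $\varphi_a:\mathbb R^q\to\mathbb R^{d-q}$ by $\nu_j\cdot\varphi_a=a_j$ for $j\le m$ and $\nu_j\cdot\varphi_a=0$ for $j>m$. Given $a$, we use the coordinates
$$y=(x,\ v-w\varphi_a(x)),$$
which distort distances by a factor of at most $2$.

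For $\xi\in\mathbb R^q$, put $p=(\xi,0)$ and define the *corner*
$$P(\xi,a)=\bigcap_{l=1}^d\,[y_l\le p_l].$$
For $j\le m$ and $b_j\in\mathcal A$, define
$$U_j(b_j)=[\nu_j\cdot v+w\,b_j(x)\ge0].$$
This set does not depend on $a$. In the coordinates $y$, its defining inequality is $\Lambda(y)\ge0$, where
$$\Lambda(y)=w\,g_j(y_1,\dots,y_q)+\nu_j\cdot(y_{q+1},\dots,y_d),\qquad g_j=a_j+b_j.$$
All linear coefficients of $\Lambda$ lie in $[2w,2]$. We use three elementary facts.

- **(F1)** For bounded $y$, there is a point $\lfloor y\rfloor\in Z\cap\Omega$ whose coordinates lie between $y-2\delta\mathbf 1$ and $y$. It belongs to $U_j(b_j)$ if $\Lambda(y)\ge4d\delta$.
- **(F2)** If $p=(\xi,0)$ is bounded, then $|\Lambda(p)|\le Cw$. Hence there is a constant $\theta$ such that $\Lambda(p+\theta e_l)\ge w\ge4d\delta$ for all $l,j,b_j$.
- **(F3)** If $p=(\xi,0)$ is bounded, every point of $U_j(b_j)$ with $y\le p+2\delta\mathbf 1$ is bounded, and so lies in $\Omega$. Indeed, $\Lambda(y)\ge-C\delta$ by (1), so $2w(p_l+2\delta-y_l)\le Cw$ for each $l$.

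**Lemma 5.** For $\xi\in[-2,2]^q$ and $a\in\mathcal A^m$, there is a point $z(\xi,a)\in P(\xi,a)$ that belongs to every $U_j(b_j)$ meeting $P(\xi,a)$. It lies within $C\delta$ of $(\xi,w\varphi_a(\xi))$.

*Proof.* Let $E=[\sum_l(y_l-p_l)\ge-2d\delta]$. Consider the finite family consisting of the $d$ sets defining the corner, the set $E$, and all distinct sets $U_j(b_j)$ that meet the corner.

Take at most $d+1$ members. If they include all $d$ corner sets, there is at most one other member. It meets the corner, either by assumption or, in the case of $E$, at $\lfloor p\rfloor$. If they omit the $l$-th corner set, they all contain $\lfloor p+\theta e_l\rfloor$ by (F1) and (F2).

Since the Helly number is at most $d+1$, the whole family has a common point. By (1), it satisfies $y\le p+2\delta\mathbf 1$ and $\sum_l(y_l-p_l)\ge-C\delta$. Thus $\|y-p\|\le C\delta$. ∎

**Lemma 6.** Fix $a,j,b_j$. There is a function $\psi_j$ on $\mathbb R\times[-1,1]^{q-1}$ such that $P(\xi,a)$ meets $U_j(b_j)$ if and only if $\psi_j(\xi)\ge0$. It has the form $\psi_j=g_j/\partial_1g_j-f_j$, where
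$$|f_j(\xi)|\le Cw,\qquad |f_j(\xi)-f_j(\zeta)|\le C(\delta+w\|\xi-\zeta\|). \tag{3}$$

*Proof.* Call $\xi$ *active* if the two sets meet. Increasing any coordinate preserves activity. For bounded $\xi$, (F1) shows that $g_j(\xi)\ge4dw$ implies activity, and (1) shows that activity implies $g_j(\xi)\ge-Cw$.

For $\xi'\in[-2,2]^{q-1}$, let $t(\xi')$ be the least $\xi_1$ for which $(\xi_1,\xi')$ is active. The minimum exists because $Z\cap\Omega$ is finite. Let $\tau(\xi')$ be the root of $g_j(\cdot,\xi')$, which is affine in $\xi'$. Put $\psi_j=\xi_1-t$ and $f_j=t-\tau$. The first bound in (3) follows.

We next prove an approximate convexity property. Let $\xi,\zeta$ be bounded active points that differ only in coordinates $1$ and $i$. We claim that for $\lambda\in[0,1]$,
$$(1-\lambda)\xi+\lambda\zeta+C_1\delta(e_1+e_i)\quad\text{is active.} \tag{4}$$

Write $\pi(y)=(y_1,y_i)$, and let
$$M=U_j(b_j)\cap\bigcap_{l\ne1,i}[y_l\le p_l],$$
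an intersection of $d-1$ closed sets. Let $z,z'\in M$ witness the activity of $\xi,\zeta$. They lie in $\Omega$ by (F3). Put $\omega=(1-\lambda)\pi(z)+\lambda\pi(z')$. By (1) and (F3), it suffices to find $z''\in M$ with $\pi(z'')\le\omega+C\delta\mathbf 1$.

If $\pi(z)$ and $\pi(z')$ are comparable, the smaller one works. Otherwise, the line through them has a normal $\mu\ge0$ with $\mu_1+\mu_2=1$. With $u=\pi(y)-\omega$, define
$$V_0=[\mu\cdot u\le0],\qquad V_\pm=[\pm(u_1-u_2)\le2\delta].$$
Let $y^0$ be $p$ with coordinates $1,i$ replaced by $\omega$. Together with the sets defining $M$, we have $d+2$ closed sets, and any $d+1$ of them meet:

| Omitted set | Common point of the others |
|---|---|
| $V_+$ | the one of $z,z'$ with $u_1\ge0\ge u_2$ |
| $V_-$ | the other one of $z,z'$ |
| $V_0$ | $\lfloor y^0+\theta(e_1+e_i)\rfloor$ |
| $U_j(b_j)$ | $\lfloor y^0\rfloor$ |
| $[y_l\le p_l]$ | $\lfloor y^0+\theta e_l\rfloor$ |

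So all $d+2$ sets share a point $z''$. It satisfies $\mu\cdot u\le C\delta$ and $|u_1-u_2|\le C\delta$, whence $u\le C\delta\mathbf 1$. This proves (4).

Now regard $t$ as a function of coordinate $i$ alone. Take $s\le s'\le s''$ in $[-2,2]$ with $s''-s\ge1$, and put
$$\lambda=\max\Big\{0,\frac{s'-s-C_1\delta}{s''-s}\Big\},\qquad \lambda'=\frac{s'-s}{s''-s}.$$
By (4), or by monotonicity when $\lambda=0$, we have $t(s')\le(1-\lambda)t(s)+\lambda t(s'')+C_1\delta$. Since $t$ is bounded, $\tau$ is affine and $|\lambda-\lambda'|\le C_1\delta$,
$$f_j(s')\le(1-\lambda')f_j(s)+\lambda'f_j(s'')+C\delta.$$

Given $s_1,s_2\in[-1,1]$, write $s_2$ as a convex combination of $s_1$ and the endpoint $\pm2$ beyond $s_2$. The endpoint has weight at most $|s_1-s_2|$. Since $|f_j|\le Cw$, we obtain $f_j(s_2)-f_j(s_1)\le C(\delta+w|s_1-s_2|)$. Exchanging $s_1,s_2$ and summing over coordinates proves (3). ∎

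**Lemma 7.** If $d\ge3$, then $Q^2\ge cK^{m/2}(\log K)^{-4m}$.

*Proof.* Let $\eta=C_2\delta$, where the constant $C_2$ is chosen below. For small $\delta$ we have $\eta\le w$. For $\xi\in[-1,1]^q$ and $a,b\in\mathcal A^m$, let $\chi(\xi,a,b)$ be the indicator of the event
$$-\eta\le\psi_j(\xi)<0\quad\text{for all }j\le m.$$
Equivalently, every $U_j(b_j)$ misses $P(\xi,a)$ and meets $P(\xi+\eta e_1,a)$. With $a,a',b,b'$ independent, define
$$I_0=\mathbb E\!\int\chi(\xi,a,b)\,d\xi,$$
$$I_1=\mathbb E\!\int\chi(\xi,a,b)\chi(\xi,a',b)\,d\xi,\qquad I_2=\mathbb E\!\int\chi(\xi,a,b)\chi(\xi,a,b')\,d\xi.$$

*Step 1: $I_0\ge c\eta^m$.* With probability at least $c$, the matrix $G=(\partial_lg_j/\partial_1g_j)_{j,l\le m}$ has a bounded inverse and the constant terms of the $g_j$ are sufficiently small. On this event, fix the last $m$ coordinates in a sufficiently small cube of constant size around zero. The equations $g_j=0$ then have a solution $\xi^0$ with $\|\xi^0\|\le1/2$.

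Shift its first $m$ coordinates by the vector $\Delta$ satisfying $(G\Delta)_j=f_j(\xi^0)-\eta/2$. Then $\|\Delta\|\le Cw$. After any further shift $\Delta'$ of these coordinates with $\|\Delta'\|\le\eta$, (3) gives
$$|\psi_j+\eta/2|\le C\|\Delta'\|+C\delta,$$
where $C$ does not depend on $C_2$. For large $C_2$, it follows that $\chi=1$ on an $m$-dimensional ball of radius $c\eta$. Integrating over the last $m$ coordinates proves the claim.

*Step 2: $I_1,I_2\le C(\eta\log K)^{2m}$.* This is a slab-intersection estimate of the kind used by Córdoba [14]. For $I_1$ condition on $b$, and for $I_2$ condition on $a$. The integrand then involves $q=2m$ independent affine functions $g$. Each has a gradient uniform in a unit cube and an independent constant term uniform in an interval of length $2$.

Partition $[-1,1]^q$ into $O(w^{-q})$ cubes of side at most $w$. A cube contributes only if all $q$ functions have absolute value at most $Cw$ at its center. Given the gradients, this has probability at most $(Cw)^q$.

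Within a cube, (3) and $w^2=\delta$ confine each set $\{-\eta\le\psi<0\}$ to a slab of width $C\eta$ orthogonal to the corresponding gradient. Let $h_l$ be the distance from the $l$-th gradient to the span of the preceding ones. Integrating in their Gram–Schmidt basis bounds the volume common to the cube and the slabs by
$$C\prod_{l=1}^q\min\{w,\eta/h_l\}.$$
Given the preceding gradients, $\Pr\{h_l\le s\}\le Cs$. Each factor therefore has conditional expectation at most $C\eta\log K$. Summing over the cubes proves the claim.

*Step 3: counting corners.* For fixed $\xi$, classify $a$ by the pair $(z(\xi,a),z(\xi+\eta e_1,a))$. By Lemma 5, this pair determines the function $\chi(\xi,a,\cdot)$.

The vectors $w\varphi_a(\xi)$ lie in a ball of radius $Cw$ in a fixed $m$-dimensional subspace. So the first point has at most $C(w/\delta)^mQ=Cw^{-m}Q$ possible values. The second is within $C\delta$ of the first. Hence there are at most $Cw^{-m}Q^2$ classes.

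For a class, let $\alpha$ be its probability and let $\beta$ be the probability over $b$ that $\chi=1$. Summing over classes,
$$I_0=\int\sum\alpha\beta,\qquad I_1\ge\int\sum\alpha^2\beta,\qquad I_2=\int\sum\alpha\beta^2.$$
Hölder's inequality gives $I_0^3\le Cw^{-m}Q^2I_1I_2$. By Steps 1 and 2,
$$Q^2\ge c\,(w/\eta)^m(\log K)^{-4m}.$$
Finally, $w/\eta\ge c\sqrt K$. ∎

Lemmas 3, 4 and 7 yield the main result.

**Theorem 1.** Let $F\ge1$, $K=D/\delta\ge2$ and $(d+1)F+1\le n\le(d+2)F$. Suppose an $n$-tracking protocol is $\delta$-valid on all $((d+1)F+1)$-robust digraphs under $F$-total attacks and Assumptions 1–2. Then $\delta/\varepsilon\ge1$, and
$$\frac{\delta}{\varepsilon}\ge c\,(\log K)^{1/4}\quad\text{if }d=2,\qquad\qquad \frac{\delta}{\varepsilon}\ge c\,\frac{K^{\lfloor d/3\rfloor/(4d)}}{\log K}\quad\text{if }d\ge3.$$

**Remark 3.** The exponent is $1/12$ when $3$ divides $d$, and is at least $1/20$ for every $d\ge3$. The constants do not depend on $F$ or on the protocol.

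## V. A Resilient Algorithm for Persistent Residuals

### A. Algorithm design

The algorithm removes each residual by decoding to a finite set. It computes safe kernels in a convexity on that set, so that rounding errors cannot accumulate.

**Definition 3.** Let $\varepsilon\le\delta/3$. An *$h$-codebook* is a finite set $Z\subset\mathbb R^d$ with pairwise distances greater than $2\varepsilon$, together with a convexity such that:

1. the Helly number is at most $h$;
2. $\Omega\subseteq Z+\mathbb B_{\delta/3}$, and $\operatorname{cl}(S)\subseteq\operatorname{Conv}(S)+\mathbb B_{\delta/3}$ for all $S\subseteq Z$;
3. any two distinct points are separated by a closed set whose complement is closed.

**Algorithm 1** (benign agent $i$ at instant $t_k$).

1. Update the registers of the unblocked links. Decode every register and the agent's own state to the nearest point of $Z$, with fixed tie-breaking. Call the results $z_j$ and $z_i$.
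2. For every set $\mathcal J$ of $hF+1$ in-neighbors, let $\kappa(\mathcal J)$ be the lexicographically first point of
$$\bigcap_{\mathcal T\subset\mathcal J,\ |\mathcal T|=F}\operatorname{cl}\{z_j:j\in\mathcal J\setminus\mathcal T\}.$$
3. Independently of the other agents, choose $\tilde x_i$ uniformly from the list consisting of $z_i$ and all the points $\kappa(\mathcal J)$.
4. Apply $u_i(t_k)=\tilde x_i-x_i(t_k)$.

**Remark 4.** Any $h$ of the index sets in Step 2 share an index, so the intersection is nonempty. For $n\ge hF+1$, the algorithm is $n$-tracking, with $A$ given by the kernel point of the first $hF+1$ registers. Safe kernels in abstract convexities appear in [15], and the use of randomization to finish quantized consensus follows [6].

### B. Performance analysis

**Lemma 8.** With an $h$-codebook, Algorithm 1 achieves $\delta$-validity and agreement on every $(hF+1)$-robust digraph under $F$-local attacks and Assumptions 1–2.

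*Proof.* The state $\tilde x_i+\varepsilon_i$ decodes to $\tilde x_i$. Each $\kappa(\mathcal J)$ lies in the closure of the decoded values from the benign members of $\mathcal J$. Therefore, once a closed set contains all decoded benign states and all decoded values held from benign senders, it does so forever.

Apply this to the closure of the decoded initial states. Decoding, taking the closure and adding the current residual each cost at most $\delta/3$. This proves validity.

For agreement, fix a partition of $Z$ into two closed sets. Call a nonempty set of agents a *trap* if none of its members has $hF+1$ in-neighbors outside it. By robustness, there are no two disjoint traps. At any time, we can therefore choose a side $H$ of the partition such that the set $\mathcal S$ of benign agents decoding outside $H$ contains no trap.

Call a step *good* if each benign agent in $H$ keeps its point, and each agent of $\mathcal S$ chooses a point of $H$ whenever its list contains one. With $N$ agents, a step is good with conditional probability at least $2^{-N^2}$, whatever the attacker sends.

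During good steps, $\mathcal S$ cannot grow. If it is nonempty, it must shrink within $B$ steps. Otherwise, by the last of those steps, every register fed by a benign agent outside $\mathcal S$ would decode into $H$. Some member of $\mathcal S$ has a set $\mathcal J$ of $hF+1$ in-neighbors outside $\mathcal S$. For it $\kappa(\mathcal J)\in H$, so it would leave $\mathcal S$.

After $(N+1)B$ good steps, all benign states and all values held from benign senders decode into $H$, permanently. Such a run has conditional probability bounded below from any starting time. Hence all benign agents almost surely end on one side of the partition. There are finitely many such partitions and they separate points, so agreement follows. ∎

**Lemma 9.** The following codebooks exist:

1. $h=d+1$, whenever $\delta/\varepsilon\ge CK^{d-1}$;
2. $h=3$ for $d=2$, whenever $\delta/\varepsilon\ge C\log K$;
3. $h=2^d$, whenever $\delta/\varepsilon\ge5\sqrt d$.

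*Proof.* A codebook remains one when $\varepsilon$ decreases, so we may assume equality in each condition.

*1)* Scale so that $D=1$, and let $M=\lceil CK\rceil$. Cut the open cube by all hyperplanes $\nu\cdot x=s$ with $\nu\in\mathbb Z^d$, $\|\nu\|_\infty=M$ and $s\in\mathbb Z$. These include the coordinate grid of spacing $1/M$.

Each grid box meets $O(M^{d-1})$ of the hyperplanes, and so contains $O(M^{d(d-1)})$ open cells. If $\varepsilon\le cM^{-d}$, the cells in each box can be labeled by distinct points of $3\varepsilon\mathbb Z^d$ inside that box. A label need not lie in its own cell. Let $Z$ be the set of labels.

A closed set consists of the labels of all cells in some intersection of open half-spaces bounded by these hyperplanes. Such sets meet exactly when the corresponding open convex subsets of the cube meet, which gives property 1. Any two cells are separated by one of the hyperplanes, which gives property 3.

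For a unit vector $u$, obtain $\nu$ by rounding $Mu/\|u\|_\infty$. On the cells of $\operatorname{cl}(S)$, the value $\nu\cdot x$ exceeds its supremum over the cells of $S$ by at most $1$. Thus
$$\max_{z\in\operatorname{cl}(S)}u\cdot z\le\max_{z\in S}u\cdot z+C/M.$$
This holds for every $u$, and every box contains a label. Property 2 follows.

*2)* Let $Z$ consist of the points of $3\varepsilon\mathbb Z^2$ in the smallest grid square containing $\Omega$. Call a set closed if it contains the digital segment of Lemma 2 between any two of its points. Coordinate half-planes are closed by monotonicity, which gives property 3.

For property 1 we apply Lemma 1. Given $z_0,\dots,z_3$, let $\gamma_i$ be the closed curve formed by the digital segments among the three points other than $z_i$.

Suppose some $z_i$ is not in the unbounded component of $\mathbb R^2\setminus\gamma_i$. Then it lies on a horizontal segment between two vertices of $\gamma_i$, and hence in the closure of the other three points. So $z_i$ is the required point.

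Otherwise, each $\gamma_i$ can be contracted while avoiding $z_i$. These contractions define a map from the boundary of a tetrahedron to the plane in which no vertex meets the opposite face. By the topological Radon theorem, two opposite digital segments meet, and they then share a grid point. Any three of the four points include the ends of one of these segments, so this grid point is the required one.

For property 2, let $z\in Z$ be farther than $C\varepsilon\log(D/\varepsilon)$ from $\operatorname{Conv}(S)$. Take a separating line midway between them. By Lemma 2, a digital segment $\Gamma$ that follows this line, with ends at distance of order $D$ outside the square, separates $z$ from $S$ within the square. Let $W$ be the component of $z$ in the grid graph on $Z\setminus\Gamma$.

A digital segment with both ends in $Z\setminus W$ could enter and leave $W$ only through vertices of $\Gamma$. Between those vertices it would coincide with $\Gamma$, which is disjoint from $W$. Hence $Z\setminus W$ is closed, and $z\notin\operatorname{cl}(S)$. Finally, $C\varepsilon\log(D/\varepsilon)\le\delta/3$ when $\varepsilon=c\delta/\log K$ with $c$ small.

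*3)* Take the points of $3\varepsilon\mathbb Z^d$ in a grid cube containing $\Omega$, and let the closed sets be the traces of convex sets. Property 1 is Doignon's theorem [12]. Properties 2 and 3 are immediate. ∎

Combining Lemmas 8 and 9 gives the following.

**Theorem 2.** Consider an MAS under $F$-local attacks and Assumptions 1–2, with benign initial states in $\Omega$ and $K=D/\delta\ge2$. With a suitable codebook, Algorithm 1 achieves $\delta$-validity and agreement in each of these cases:

1. the digraph is $((d+1)F+1)$-robust and $\delta/\varepsilon\ge CK^{d-1}$;
2. $d=2$, the digraph is $(3F+1)$-robust and $\delta/\varepsilon\ge C\log K$;
3. the digraph is $(2^dF+1)$-robust and $\delta/\varepsilon\ge5\sqrt d$.

**Remark 5.** Theorems 1 and 2 determine the growth type of the optimal gain of tracking protocols on $((d+1)F+1)$-robust digraphs. Up to factors depending on $d$, the bounds are as follows.

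| Dimension | Lower bound | Upper bound |
|---|---|---|
| $d=1$ | $1$ | $1$ |
| $d=2$ | $(\log K)^{1/4}$ | $\log K$ |
| $d\ge3$ | $K^{\lfloor d/3\rfloor/(4d)}/\log K$ | $K^{d-1}$ |

## VI. Numerical Examples

Both examples can be checked by hand.

### A. Exact auxiliary points

Run Algorithm 1 of [1] without attacks, with all agents starting at the origin and $\varepsilon_i(t_k)=\varepsilon e_1/(k+1)$. Every safe kernel is the common state, so
$$x_i(t_k)=\varepsilon\Big(1+\frac12+\dots+\frac1k\Big)e_1.$$
No finite $\delta$ is valid, although the residuals vanish. Under the conditions of Theorem 2, Algorithm 1 above is $\delta$-valid and converges almost surely with these residuals.

### B. Nearest-point rounding

Let $d=2$ and $F=1$, and let each agent with four in-neighbors jump to the point of $\mathbb Z^2$ nearest to its safe-kernel point. Take the benign initial states $j(3,1)$ for $0\le j\le L$, together with $(3L,0)$.

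Suppose an agent holds the benign values $z$, $z+(3,1)$ and $(3L,0)$, and the adversarial value $z+(2,2/3)$. Its safe kernel is the single point $z+(2,2/3)$, which rounds to $z+(2,1)$. A row of points with spacing $(3,1)$ thus produces a row with one point fewer, shifted by $(2,1)$.

After $L$ layers connected as in Lemma 3, an agent reaches $(2L,L)$. This point is at distance $L/\sqrt{10}$ from the initial hull. Nearest-point rounding therefore loses a constant fraction of the workspace even without residuals, whereas the planar codebook loses only $O(\log L)$ grid units.

## VII. Conclusion

The summability assumption of [1] can be replaced by a peak bound, at a cost that depends on the dimension. For tracking protocols on $((d+1)F+1)$-robust digraphs, the optimal gain is constant on the line, polylogarithmic in $K$ in the plane, and polynomial in $K$ from dimension three on. The exact exponents remain open. The lower bounds do not cover non-tracking protocols, networks of a fixed size, or networks in which every in-degree exceeds $(d+2)F$.

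## References

[1] H. Chen, C. Wen and X. Li, "Resilient multi-dimensional consensus and distributed optimization against agent-based and denial-of-service attacks," arXiv:2510.06835, 2025.

[2] H. J. LeBlanc, H. Zhang, X. Koutsoukos and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[3] H. Mendes, M. Herlihy, N. Vaidya and V. K. Garg, "Multidimensional agreement in Byzantine systems," *Distrib. Comput.*, vol. 28, 2015.

[4] N. H. Vaidya, "Iterative Byzantine vector consensus in incomplete graphs," in *Proc. ICDCN*, 2014.

[5] J. Yan, X. Li, Y. Mo and C. Wen, "Resilient multi-dimensional consensus in adversarial environment," *Automatica*, vol. 145, 2022.

[6] S. M. Dibaji, H. Ishii and R. Tempo, "Resilient randomized quantized consensus," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[7] C. A. Lee and W. Abbas, "A geometric approach to resilient distributed consensus accounting for state imprecision and adversarial agents," arXiv:2403.09009, 2024.

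[8] M. G. Luby, "Grid geometries which preserve properties of Euclidean geometry: A study of graphics line drawing algorithms," in *NATO Conf. on Graphics/CAD*, 1987. The lower bound there is credited to J. Håstad.

[9] J. Chun, M. Korman, M. Nöllenburg and T. Tokuyama, "Consistent digital rays," *Discrete Comput. Geom.*, vol. 42, 2009.

[10] T. Christ, D. Pálvölgyi and M. Stojaković, "Consistent digital line segments," *Discrete Comput. Geom.*, vol. 47, 2012; arXiv:1009.2142.

[11] M.-K. Chiu, M. Korman, M. Suderland and T. Tokuyama, "Distance bounds for high dimensional consistent digital rays and 2-D partially-consistent digital rays," arXiv:2006.14059, 2020.

[12] J.-P. Doignon, "Convexity in cristallographical lattices," *J. Geom.*, vol. 3, 1973.

[13] E. G. Bajmóczy and I. Bárány, "On a common generalization of Borsuk's and Radon's theorem," *Acta Math. Acad. Sci. Hungar.*, vol. 34, 1979.

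[14] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.*, vol. 99, 1977.

[15] T. Nowak and J. Rybicki, "Byzantine approximate agreement on graphs," in *Proc. DISC*, 2019.
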